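# Evolutionary Dynamics in Continuous-time Finite-state Mean Field Games: Drift and Selection among Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players of a dynamic game revise whole policies, mixed stationary Nash equilibria (MSNE) often form a continuum on which the mean field dynamics are at rest. We ask whether a population of $N$ players stays at the MSNE it reaches. We consider one class of players with irreducible state chains, and a regular evolutionarily stable set of MSNE that attracts the mean field dynamics exponentially, as it does when revisions are slow enough. Under impartial pairwise comparison protocols with positive slope at zero, a population started at an interior MSNE follows a deterministic flow along the set on the time scale $\sqrt N$. In nondegenerate single-resource games with global exponential attraction, such as the medium access game with slow revisions and mixed equilibria, it approaches one explicit MSNE from every initial state, with mean square error $O(e^{-ct/\sqrt N}+1/N)$. This selection result also holds for separable excess payoff protocols with positive slope, with a different explicit point. Under proportional imitation, the population instead diffuses along the set on the time scale $N^{3/2}$, until some policy becomes rare.

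## I. Introduction

Pedroso, Agazzi, Heemels and Salazar [1], [2] study populations in which each player carries a state $s$ and a deterministic policy $u$. The policy drives the state and is itself revised from time to time. For large populations, the state-policy distribution follows the master equation

$$\dot\mu[s,v]=(Q\mu)[s,v]+\epsilon\sum_u\big(\mu[s,u]\rho_{uv}(\mu)-\mu[s,v]\rho_{vu}(\mu)\big),\tag{1}$$

where $Q$ generates the state dynamics, $\rho$ is the revision protocol, and $\epsilon$ sets the speed of revisions. In [2, Corollary 6] they show that, for small $\epsilon$, trajectories starting near a regular evolutionarily stable set (ESS) $\mathcal M$ of MSNE end up close to $\mathcal M$. The set $\mathcal M$ is a polytope of rest points of (1). Yet the simulations in [2, Section V] show finite populations moving along it, an effect that is not analyzed there.

> Does a finite population stay at the MSNE it has reached? If not, how fast does it move, and where does it go?

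The mechanism we identify is specific to dynamic games. At an MSNE nobody switches policy, but the states keep jumping, so payoffs fluctuate at order $N^{-1/2}$. Players react only to gains. Consequently, a fluctuation followed by its opposite need not restore the policy distribution.

The analysis has three parts. First, for pairwise comparison protocols, we derive the resulting ODE on $\mathcal M$ (Theorem 1). Second, for single-resource games, we compute the MSNE that is selected and prove convergence to it uniformly in time (Theorem 2). Third, we show that proportional imitation cancels the drift and leaves a much slower diffusion (Theorem 3). All three assume exponential attraction to $\mathcal M$, which we prove for small $\epsilon$.

The finite-population approximations available for this model [1], [3] hold on fixed time horizons, where the effect is invisible. Noise-induced motion along a manifold of rest points is classical for smooth vector fields, where it is a diffusion on the time scale $N$ [4], [5]; see [6] for a recent finite-population study in evolutionary games. That theory does not cover (1), which is not differentiable on $\mathcal M$. Binmore and Samuelson [7] select within equilibrium components by adding a drift term to the model, and Mertikopoulos and Viossat [8] study imitation under external payoff shocks. Here nothing is added to the model. Sandholm [9] gives a diffusion approximation of equilibrium play in static games.

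Our proofs borrow stochastic averaging [10], coupling by change of measure [11], [12], and the usual Lyapunov function for pairwise comparison dynamics [13, Ch. 7].

### A. Preliminaries

There is one class of $N$ players. The state set $\mathcal S$ has at least two elements, and $\mathcal U=\prod_s\mathcal A(s)$ is the finite set of deterministic policies. A player using $u$ jumps from $s$ to $s'$ at rate $\phi(s'|s,u(s))$. **We assume that this chain is irreducible for every $u$**, with stationary law $\eta^u$. The player switches to policy $v$, keeping her state, at rate $\epsilon\rho_{uv}(\mu^N)$. Here $\mu^N\in X$ is the empirical distribution, and $X$ is the simplex on $\mathcal S\times\mathcal U$.

We write the single-stage reward as

$$r(s,a,\mu)=r_0(s,a)+h(s,a)^\top g(H\mu),\qquad H\mu=\sum_{s,u}\mu[s,u]\,h(s,u(s)),$$

with $h(s,a)\in\mathbb R^m$ and $g$ continuously differentiable. Taking $h$ to be the indicator vector of $(s,a)$ covers all rewards in [2]. The payoff of $u$ is $F_u(\mu)=\sum_s\eta^u(s)r(s,u(s),\mu)$. Define

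$$\pi_u=\sum_s\eta^u(s)h(s,u(s)),\quad x_u=\sum_s\mu[s,u],\quad \Pi x=\sum_ux_u\pi_u,\quad (Bx)[s,u]=x_u\eta^u(s).$$

We write $x^N$ for the policy marginal of $\mu^N$, and $\mathbf 1_u,\mathbf 1_{s,u}$ for coordinate vectors.

An MSNE is a point $Bx$ such that $x$ is supported on the maximizers of $F(Bx)$. Fix an MSNE $Bx^\star$ with set of maximizers $\mathcal U^\star$, and let $\pi^\star=\Pi x^\star$. From now on, policy indices range over $\mathcal U^\star$. Let

- $\mathcal M_{\mathcal F}$ be the set of distributions $x$ on $\mathcal U^\star$ with $\Pi x=\pi^\star$, and $\mathcal M=B\mathcal M_{\mathcal F}$;
- $\mathcal M^+_{\mathcal F}=\{x\in\mathcal M_{\mathcal F}:\min_ux_u>0\}$ and $\mathcal K_\delta=\{x\in\mathcal M_{\mathcal F}:\min_ux_u\ge\delta\}$;
- $E=\operatorname{span}\{\pi_u-\pi_v\}$ and $J=-\mathrm{pr}_E\,Dg(\pi^\star)$, with $\mathrm{pr}_E$ the orthogonal projection.

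**Assumption 1.** The set $\mathcal M$ is a regular ESS [2, Definition 2], that is, $\mathcal M^+_{\mathcal F}\neq\emptyset$ and $e^\top Je>0$ for all $e\in E\setminus\{0\}$. To exclude trivial cases, $E\ne\{0\}$ and $\dim\mathcal M_{\mathcal F}\ge1$.

This assumption holds throughout. We consider three kinds of protocols:

- **(PC)** impartial pairwise comparison, $\rho_{uv}=\varphi_v(F_v-F_u)$;
- **(EP)** separable excess payoff, $\rho_{uv}=\varphi_v(F_v-x^\top F)$;
- **(IM)** proportional imitation, $\rho_{uv}=x_v[F_v-F_u]_+$.

Each $\varphi_v$ is Lipschitz, vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\varphi_v(t)=\kappa_vt+O(t^2)$ as $t\downarrow0$, with $\kappa_v>0$. The choice $\varphi_v(t)=[t]_+$ gives the Smith and Brown–von Neumann–Nash (BNN) protocols, respectively.

Let $X^\star\subseteq X$ consist of the distributions that use only policies in $\mathcal U^\star$. Deviations from $\mathcal M$ are measured by

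$$y(\mu)=(\xi,z)=(\Pi x-\pi^\star,\ \mu-Bx),\qquad d(\mu)=|y(\mu)|.$$

On $X^\star$, the function $d$ vanishes exactly on $\mathcal M$. There $y$ takes values in $E\times Z$, where $Z=\{z\in\mathbb R^{\mathcal S\times\mathcal U^\star}:\sum_sz[s,u]=0\ \forall u\}$.

For compact $\mathcal K\subseteq\mathcal M_{\mathcal F}$, we say that $\mathcal M$ is *exponentially attracting near* $\mathcal K$ if there are $C,\gamma>0$ such that

$$d(\mu(t))\le Ce^{-\gamma t}d(\mu(0))\quad\forall t\ge0\tag{2}$$

for all solutions of (1) that start in $X^\star$ close enough to $B\mathcal K$.

## II. Drift along a Regular ESS

In this section the protocol is (PC) or (IM). We begin with two structural facts. A regular ESS is a continuum as soon as two states each have several optimal actions. Moreover, state noise reaches every payoff difference.

**Lemma 1.**

1. There are sets $\mathcal A^\star(s)$, of sizes $n_s$, with $\mathcal U^\star=\prod_s\mathcal A^\star(s)$, and $\dim\mathcal M_{\mathcal F}\ge\prod_sn_s-1-\sum_s(n_s-1)$.
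2. If $x\in\mathcal M_{\mathcal F}$ has at most one zero coordinate, then $E\subseteq HZ_x$, where $Z_x$ consists of the $z\in Z$ supported on the policies used by $x$.

*Proof.* See Appendix A.

**Lemma 2.** Let $\mathcal K=\mathcal M_{\mathcal F}$ under (PC), or let $\mathcal K\subset\mathcal M_{\mathcal F}^+$ be compact under (IM). For all sufficiently small $\epsilon$, the set $\mathcal M$ is exponentially attracting near $\mathcal K$.

*Proof.* See Appendix B.

In $X^\star$, while $d$ is small, nobody switches to a policy outside $\mathcal U^\star$. Put $\Lambda y=-J(\xi+Hz)$. Since $F_v-F_u=(\pi_v-\pi_u)^\top(g(H\mu)-g(\pi^\star))$, we have

$$\rho_{uv}(\mu)=\hat\rho_{uv}(x,\Lambda y)+o(d),\qquad \hat\rho_{uv}(x,\lambda):=\kappa_v(x)\,[(\pi_v-\pi_u)^\top\lambda]_+,\tag{3}$$

where $\kappa_v(x)=\kappa_v$ under (PC) and $\kappa_v(x)=x_v$ under (IM). For $\lambda\in E$, define

$$\Psi(x,\lambda)=\tfrac12\sum_{u,v}x_u\kappa_v(x)[(\pi_v-\pi_u)^\top\lambda]_+^2,\qquad \Upsilon(x,\lambda)[s,v]=\sum_ux_u\hat\rho_{uv}(x,\lambda)\big(\eta^u(s)-\eta^v(s)\big).$$

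Gradients of $\Psi$ are taken in $\lambda$. Let $\Sigma(x)$ be the matrix with columns $\sqrt{x_u\eta^u(s)\phi(s'|s,u(s))}\,(\mathbf 1_{s',u}-\mathbf 1_{s,u})$, indexed by $(u,s,s')$. By irreducibility, its range is $Z_x$.

For frozen $x$, the rescaled fluctuations $\sqrt N\,y(\mu^N)$ will be described by the diffusion $Y=(\xi,z)$ on $E\times Z$ given by

$$d\xi=\epsilon\nabla\Psi(x,\Lambda Y)\,dt,\qquad dz=\big(Qz+\epsilon\Upsilon(x,\Lambda Y)\big)dt+\Sigma(x)\,dW.\tag{4}$$

Its drift is piecewise linear, and no noise acts on $\xi$. Denote its semigroup by $P^x_t$.

**Lemma 3.** Let $\mathcal M$ be exponentially attracting near $\mathcal K$, and let $x$ range over $\mathcal K\cap\mathcal M_{\mathcal F}^+$.

1. The diffusion (4) has a unique invariant law $\nu_x$, and each of its moments is bounded uniformly in $x$.
2. Let $f$ be Lipschitz. On compact sets of $x$, the map $x\mapsto\nu_xf$ is Lipschitz, and $|P_t^xf(y)-\nu_xf|\le Ce^{-\gamma t}(1+|y|)$ uniformly.
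3. Let $e\in E\setminus\{0\}$, and let $\bar x\in\mathcal K$ have at most one zero coordinate. Then $\int[e^\top\Lambda y]_+\,d\nu_x$ is bounded away from zero for $x$ near $\bar x$.

*Proof.* See Appendix C.

The averaged switching rates, and the vector field they generate, are

$$\sigma_{uv}(x)=\epsilon\int\hat\rho_{uv}(x,\Lambda y)\,\nu_x(dy),\qquad b_v(x)=\sum_u\big(x_u\sigma_{uv}(x)-x_v\sigma_{vu}(x)\big).\tag{5}$$

We say that the population *starts at* $x_0\in\mathcal M_{\mathcal F}^+$ if $\mu^N(0)\in X^\star$ and $|\mu^N(0)-Bx_0|=O(N^{-1/2})$.

**Theorem 1.** Consider (PC), and let $\mathcal M$ be exponentially attracting near $\mathcal M_{\mathcal F}$.

1. For every $x_0\in\mathcal M_{\mathcal F}^+$, the ODE $\dot x=b(x)$, $x(0)=x_0$, has a unique solution. It stays in $\mathcal M_{\mathcal F}^+$ for all $t\ge0$.
2. If the population starts at $x_0$, then for every $T$,
$$\sup_{t\le T}\big|\mu^N(\sqrt N\,t)-Bx(t)\big|\to0\quad\text{in probability}.$$
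3. If $\bar x\in\mathcal M_{\mathcal F}$ has exactly one zero coordinate $\bar x_v$, then $\liminf_{x\to\bar x}b_v(x)>0$. In particular, $b\not\equiv0$ whenever no two coordinates are proportional on $\mathcal M_{\mathcal F}$.

*Proof.* See Appendix D.

> The stability of $\mathcal M$ does not extend to its individual points. The master equation omits a deterministic motion along $\mathcal M$, with speed of order $N^{-1/2}$.

In the two time-scale regime of [2], the rates reduce to Gaussian integrals.

**Proposition 1.** Consider (PC) or (IM), and fix $x\in\mathcal M_{\mathcal F}^+$. Let $G$ be centered Gaussian with covariance $J\big(\sum_ux_u\operatorname{Cov}_{s\sim\eta^u}h(s,u(s))\big)J^\top$. Let $\bar\lambda$ be the minimizer over $E$ of $\bar\Psi(\lambda)=\mathbb E\Psi(x,\lambda+G)$. Then $\sigma_{uv}(x)/\epsilon\to\mathbb E\hat\rho_{uv}(x,\bar\lambda+G)$ as $\epsilon\to0$.

*Proof.* See Appendix E.

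## III. Selection in Single-resource Games

We now determine where the population goes when players compete for one resource.

**Assumption 2.** We have $m=1$, $r_0=0$, $g'<0$, and $g(\pi^\star)=0$ for some $\pi^\star$ strictly between $\min_{u\in\mathcal U}\pi_u$ and $\max_{u\in\mathcal U}\pi_u$. Each of these two extremes is attained by a single policy. For every policy $u$, the map $s\mapsto h(s,u(s))$ is not constant.

Then $F_u=\pi_u\,g(H\mu)$ and $\mathcal U^\star=\mathcal U$. The set $\mathcal M$ is a regular ESS and is the whole set of MSNE.

We define a point $x^\circ\in\mathcal M_{\mathcal F}$ for each protocol. Under (PC), put $\psi_\pm(p)=\sum_v\kappa_v[\pm(\pi_v-p)]_+$. For $\theta>0$, let $\psi=\theta\psi_++\psi_-$ and

$$x^\theta_v=\frac{\kappa_v}{\sum_u\kappa_u}\Big(\theta I_v+\frac{1-I_v}{\theta}\Big),\qquad I_v=\frac{\int_{-\infty}^{\pi_v}\psi(p)^{-2}dp}{\int_{-\infty}^{\infty}\psi(p)^{-2}dp}.\tag{6}$$

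We show below that exactly one $\theta$ satisfies $\Pi x^\theta=\pi^\star$. For that $\theta$, set $x^\circ=x^\theta$. Under (EP), let $x^\circ$ be the probability vector with

$$x_v^\circ\ \propto\ \frac{\kappa_v[\pi_v-\pi^\star]_+}{\sum_u\kappa_u[\pi_u-\pi^\star]_+^2}+\frac{\kappa_v[\pi^\star-\pi_v]_+}{\sum_u\kappa_u[\pi^\star-\pi_u]_+^2}.\tag{7}$$

**Theorem 2.** Consider (PC) or (EP) under Assumption 2. Suppose that (2) holds for all $\mu(0)\in X$, which is the case for all sufficiently small $\epsilon$. Then there are $c,C>0$ such that, for every $N$, every initial state and every $t\ge0$:

1. $\mathbb E|\mu^N(t)-Bx^\circ|^2\le C\big(e^{-ct/\sqrt N}+1/N\big)$.
2. $\mathbb E|\mu^N(t)-\mu^N(0)|\le C\big(d(\mu^N(0))+(1+t)/\sqrt N\big)$.
3. Under every stationary distribution of $\mu^N$, we have $c/N\le\mathbb E|\mu^N-Bx^\circ|^2\le C/N$.

*Proof.* See Appendix F.

Statements 2 and 3 show that both the time scale and the error in statement 1 have the right order.

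> The limits $N\to\infty$ and $t\to\infty$ do not commute. If $N\to\infty$ first, every MSNE persists. If $t\to\infty$ first, only $Bx^\circ$ remains.

**Remark 1.** The point $x^\circ$ depends only on the loads $\pi_u$, the equilibrium load $\pi^\star$, and the slopes $\kappa_v$. It does not otherwise depend on $\epsilon$, on $g$, or on the state noise that causes the selection. Under (PC), it uses every policy, and $x_v^\circ/\kappa_v$ is monotone in $\pi_v$. Under (EP), this ratio is V-shaped, with its zero at $\pi^\star$.

## IV. Proportional Imitation

We return to general games. For a strictly positive distribution $x$ on $\mathcal U^\star$, let $\Gamma(x)$ be the unique point of $\mathcal M_{\mathcal F}$ that is proportional to $(x_ue^{\lambda^\top\pi_u})_u$ for some $\lambda\in E$. This $\lambda$ minimizes the coercive function $\log\sum_ux_ue^{\lambda^\top(\pi_u-\pi^\star)}$, whose Hessian on $E$ is positive definite. Hence $\Gamma$ is well defined and smooth. Let $\partial_{uv}$ denote differentiation along $\mathbf 1_v-\mathbf 1_u$.

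**Theorem 3.** Consider (IM). Let $\mathcal M$ be exponentially attracting near $\mathcal K_\delta$, and let the population start at $x_0$ with $\min_ux_{0,u}>\delta>0$. Stop the process $x^N(N^{3/2}t)$ when a coordinate first falls below $\delta$. The stopped process converges in law to the solution of

$$dx=\tfrac12\sum_{u,v}x_u\sigma_{uv}(x)\,\partial^2_{uv}\Gamma(x)\,dt+\sum_{u,v}\sqrt{x_u\sigma_{uv}(x)}\ \partial_{uv}\Gamma(x)\,dW_{uv},\qquad x(0)=x_0,\tag{8}$$

stopped when a coordinate reaches $\delta$. This diffusion is nondegenerate on $\mathcal K_\delta$, and its stopping time is almost surely finite.

*Proof.* See Appendix G.

The use of a projection that is constant along the deterministic flow is Katzenberger's idea [4]. The time scale is $N^{3/2}$ rather than $N$ because players switch at rate $N^{-1/2}$ near $\mathcal M$.

## V. Medium Access Game: Selection

In the game of [2, Section V], a battery passes cyclically through four levels. The policies $u_1,\dots,u_4$ transmit at high power in $j=0,1,1,2$ of the three nonempty levels, and at low power in the others.

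The reward fits our form. The load $h(s,a)=P_a$ is the transmission power, which is zero at the empty level, and $g(p)=(c_0+c_1p)^{-1}-\beta$ with $c_0,c_1>0$. The mean time spent at a nonempty level under action $a$ is $t_a=1/(\alpha P_a+\gamma)$, and the mean recharging time is $1/p_{\rm F}$. Therefore

$$\pi_u=\frac{(3-j)P_{\rm L}t_{\rm L}+jP_{\rm H}t_{\rm H}}{1/p_{\rm F}+(3-j)t_{\rm L}+jt_{\rm H}}.$$

Since $P_{\rm H}t_{\rm H}>P_{\rm L}t_{\rm L}$ and $t_{\rm H}<t_{\rm L}$, this expression increases strictly with $j$. Assumption 2 thus holds whenever $g$ has a zero strictly between $\pi_{u_1}$ and $\pi_{u_4}$.

Consider the numerical instance in [2]. After an affine rescaling of loads, which leaves $x^\circ$ unchanged, the rounded data reported there give $\pi\approx(0,\,0.32,\,0.32,\,1)$ and $\pi^\star\approx0.10$. With these values, and for small $\epsilon$, we obtain:

| Protocol | Time scale | Outcome |
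|---|---|---|
| Smith | $\sqrt N$ | $x^\circ\approx(0.75,\,0.11,\,0.11,\,0.03)$, with $\theta\approx0.081$ |
| BNN | $\sqrt N$ | $x^\circ\approx(0.87,\,0.02,\,0.02,\,0.09)$ |
| Proportional imitation | $N^{3/2}$ | diffusion until a share reaches $\delta$ |

The simulations in [2] are described as ending near the boundary of $\mathcal M$. The text does not give the protocol or all the parameters of those runs, and we have not tried to reproduce them. Theorem 2 shows that, under (PC), the large-$N$ destination is an interior point.

## VI. Conclusion

The players' own state fluctuations move a finite population along a stable continuum of MSNE. Under pairwise comparison the motion is deterministic on the time scale $\sqrt N$, and in single-resource games it ends at an explicit point. A designer who wants a particular MSNE to persist must therefore account for the revision protocol.

Three questions remain open: the long-run behavior of $\dot x=b(x)$ with several resources, the corresponding limit for excess payoff protocols, and the behavior of imitation at the boundary of $\mathcal M$.

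## Appendix

Positive constants $c,C,\gamma$ may change from line to line. They never depend on $N$, on $t$, or on the initial state. We write $\|\cdot\|_p$ for the $L^p$ norm.

The process $\mu^N$ has the Lipschitz drift (1) and makes jumps of size $O(1/N)$ at rate $O(N)$. The Burkholder and Gronwall inequalities therefore give the standard estimate

$$\Big\|\sup_{t\le T}|\mu^N(t)-\mu(t)|\Big\|_p\le C_{p,T}N^{-1/2},\tag{9}$$

where $\mu$ solves (1) from the same initial state.

Let $A(x,y)$ be the drift in (4). It is Lipschitz and positively homogeneous in $y$. By (3) and $QB=0$, the master equation in $X^\star$ near $\mathcal M$ reads

$$\dot x=\epsilon\,O(d),\qquad \dot y=A(x,y)+\epsilon\,o(d).\tag{10}$$

Since $Q$ is Hurwitz on $Z$, there is a positive definite quadratic form $U$ on $Z$ with $\nabla U(z)^\top Qz=-|z|^2$.

### A. Proof of Lemma 1

Freeze the rewards at $Bx^\star$ and fix $u\in\mathcal U^\star$. The Poisson equation for $u$ gives a function $f$ such that

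$$\alpha(s,a):=r(s,a)+\sum_{s'}\phi(s'|s,a)f(s')-f(s)-F_u$$

vanishes at $a=u(s)$. For every $v\in\mathcal U$, we have $F_v-F_u=\sum_s\eta^v(s)\alpha(s,v(s))$. Policies that differ from $u$ in one state show that $\alpha\le0$. Hence $v$ is optimal exactly when $\alpha(s,v(s))=0$ for all $s$, which gives the product structure.

The stationary state-action laws of optimal policies satisfy $|\mathcal S|$ independent linear equations in $\sum_sn_s$ unknowns. So $\dim E\le\sum_s(n_s-1)$. Since $\dim\mathcal M_{\mathcal F}=|\mathcal U^\star|-1-\dim E$, statement 1 follows.

If $x_u>0$, then $HZ_x$ contains $H(\mathbf 1_{s,u}-B\mathbf 1_u)=h(s,u(s))-\pi_u$. It therefore contains $\pi_u-\pi_v$ whenever two used policies $u,v$ agree in some state.

Join two policies if they differ in exactly one state. They then agree in another, since $|\mathcal S|\ge2$. This graph on $\mathcal U^\star$ is a product of complete graphs, and it stays connected after one vertex is removed. Hence $HZ_x$ contains $\pi_u-\pi_v$ for all used policies.

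Finally, if $x_v=0$, comparing $x$ with a point of $\mathcal M_{\mathcal F}^+$ expresses $\pi_v$ as an affine combination of the other $\pi_u$. So these differences span $E$. ∎

### B. Proof of Lemma 2

Here constants do not depend on $\epsilon$. The point $\pi^\star$ lies in the relative interior of the convex hull of the $\pi_v$. For $x$ near $\mathcal K$, Jensen's inequality thus gives

$$\Psi(x,\lambda)\ge c\sum_v[(\pi_v-\Pi x)^\top\lambda]_+^2\ge c|\lambda|^2.$$

Since $\lambda^\top\nabla\Psi=2\Psi$, we also have $|\nabla\Psi(x,\lambda)|\ge c|\lambda|$.

The function $V=\Psi(x,-J\xi)+U(z)$ is comparable to $d^2$. By (10), $\dot\xi=\epsilon\nabla\Psi(x,-J\xi)+\epsilon\,O(|z|)+\epsilon\,o(d)$. Positivity of $J$ on $E$ then yields

$$\dot V\le-c\epsilon|\xi|^2-|z|^2+C\epsilon|z|d+\epsilon\,o(d^2).$$

For small $\epsilon$ and $d$, the right side is at most $-c\epsilon d^2$. Thus $d$ decays exponentially while $x$ is near $\mathcal K$. As $|\dot x|\le C\epsilon d$, the total displacement of $x$ is $O(d(\mu(0)))$, so $x$ stays near $\mathcal K$. ∎

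### C. Proof of Lemma 3

*Step 1: moments.* Given $y_0=(\xi_0,z_0)$, choose a zero-sum vector $w$ with $\Pi w=\xi_0$. Start (1) at $B(x+aw)+az_0$, which lies in $X^\star$ for small $a>0$. By (10) and Gronwall's inequality, $y(\mu(t))/a$ converges as $a\to0$ to the solution of $\dot y=A(x,y)$ from $y_0$. That solution therefore inherits the bound $Ce^{-\gamma t}|y_0|$ from (2).

Fix $T\ge2$ with $Ce^{-\gamma T}\le1/2$. Comparing (4) with its noiseless version gives, uniformly in $x$,

$$\|Y(T)\|_p\le\tfrac12|Y(0)|+C_p.\tag{11}$$

*Step 2: coupling.* In Steps 2 and 3, constants are uniform over compact sets of $x$. Since $[t]_+^2+[-t]_+^2=t^2$ and $x_u\kappa_v(x)\ge c$, the function $\Psi(x,\cdot)$ is strongly convex on $E$, say with modulus $c_0$.

By Lemma 1, there is a linear map $R:E\to Z$ with $HRe=e$. Let $J_E$ be the restriction of $J$ to $E$, and put $R_\beta=R(\beta J_E^{-1}-I)$. Then $\Lambda(e,R_\beta e)=-\beta e$.

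Let $Y$ start at $y$. We construct $\Delta=(\Delta\xi,\Delta z)$ with $\Delta(0)=y'-y$ and $\Delta(2)=0$. Set $\beta(t)=2/(\epsilon c_0(2-t))$, and define

$$\frac{d}{dt}\Delta\xi=\epsilon\big(\nabla\Psi(x,\Lambda Y+\Lambda\Delta)-\nabla\Psi(x,\Lambda Y)\big),\qquad \Delta z=\begin{cases}(1-t)\Delta z(0)+tR_{\beta(1)}\Delta\xi,&t\le1,\\ R_{\beta(t)}\Delta\xi,&1\le t<2.\end{cases}$$

On $[0,1]$, both $\Delta$ and $\dot\Delta$ are $O(|y-y'|)$. On $[1,2)$ we have $\Lambda\Delta=-\beta\Delta\xi$, so strong convexity gives

$$\frac d{dt}|\Delta\xi|^2\le-\frac{4}{2-t}|\Delta\xi|^2.$$

Hence $|\Delta\xi|\le C(2-t)^2|y-y'|$. It follows that $\Delta(2)=0$ and $|\dot\Delta|\le C|y-y'|$ throughout.

The matrix $\Sigma(x)$ maps onto $Z$. Therefore $Y+\Delta$ solves (4) from $y'$, with $W$ shifted by an adapted drift bounded by $C|y-y'|$. Girsanov's theorem gives $P^x_2f(y')=\mathbb E[Df(Y(2))]$, where $\mathbb ED=1$ and both $\mathbb ED^2$ and $\mathbb ED^{-1}$ are at most $e^{C|y-y'|^2}$. Consequently,

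$$|P_2^xf(y)-P_2^xf(y')|\le C|y-y'|\,\big(P_2^xf^2(y)\big)^{1/2}\qquad\text{if }|y-y'|\le1.\tag{12}$$

Moreover, the total variation distance between $P_2^x(y,\cdot)$ and $P_2^x(y',\cdot)$ is at most $1-\mathbb E[1\wedge D]\le1-(1+\mathbb ED^{-1})^{-1}$.

We use Harris' theorem in the following form [12, Theorem 1.5 and Remark 1.6], [14]. Suppose that a kernel $P$ satisfies $P|\cdot|\le\frac12|\cdot|+C_1$, and that on each ball the laws $P(y,\cdot)$ are at mutual total variation distance bounded away from one. Then $P$ has a unique invariant law $\nu$, and $|P^nf(y)-\nu f|\le Ce^{-\gamma n}(1+|y|)$ whenever $|f|\le1+|\cdot|$. The constants depend only on those in the hypotheses.

Applied to $P_T^x$, this theorem and (11) give statement 1 and the mixing bound in statement 2.

*Step 3: dependence on $x$.* Let $\hat f=\sum_{n\ge0}(P^x_{nT}f-\nu_xf)$. For $n\ge1$, apply (12) to $P^x_{nT-2}f-\nu_xf$ and use the mixing bound. Summing over $n$ gives

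$$|\hat f(y)-\hat f(y')|\le C(1+|y|+|y'|)|y-y'|.$$

Integrating $\hat f-P_T^x\hat f=f-\nu_xf$ against $\nu_{x'}$ yields

$$\nu_{x'}f-\nu_xf=\nu_{x'}\big(P_T^{x'}\hat f-P_T^x\hat f\big).$$

Drive the diffusions with parameters $x$ and $x'$ from the same point $y$ by the same noise. At time $T$ they differ by at most $C|x-x'|(1+|y|)$ in $L^2$. Hence $|\nu_{x'}f-\nu_xf|\le C|x-x'|$.

*Step 4: positivity.* By Lemma 1 and $e^\top Je>0$, there is a vector $n$ with $e^\top\Lambda(0,\Sigma(x)n)\ge1$ for all $x$ near $\bar x$. Choose $\varrho$ such that $\nu_x(|y|\le\varrho)\ge1/2$ for all $x$.

Suppose that $|Y(0)|\le\varrho$ and $\sup_{s\le t}|W(s)-Mns/t|\le1$, where $t\le1$. Gronwall's inequality gives

$$e^\top\Lambda Y(t)\ge M-C(\varrho+1)-Ct(\varrho+M+1).$$

Choose $t$ small and then $M$ large, so that the right side exceeds one. The event for $W$ has positive probability, independent of $x$. Invariance of $\nu_x$ proves statement 3. ∎

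### D. Proof of Theorem 1

We first prove an averaging lemma, which is also used for Theorem 3.

Suppose that $\mathcal M$ is exponentially attracting near $\mathcal K_\delta$, and that the population starts at $x_0$ with $\min_ux_{0,u}>\delta$. Extend $\sigma$ from $\mathcal K_\delta$ to a bounded Lipschitz function of $x$. Let $\tau_N$ be the first time at which $\min_ux^N_u<\delta$ or $d(\mu^N)>N^{-1/4}$.

**Lemma 4.** Consider (PC) or (IM). Let $t_N$ be $N^{1/2}$ or $N^{3/2}$, and fix $T$. With probability tending to one, $d(\mu^N)\le N^{-1/4}$ on $[0,Tt_N\wedge\tau_N]$. Moreover, for every continuous function $\chi$ on the simplex,

$$\mathbb E\sup_{t\le T}\Big|\frac1{t_N}\int_0^{tt_N\wedge\tau_N}\chi(x^N)\big(\epsilon\sqrt N\rho_{uv}(\mu^N)-\sigma_{uv}(x^N)\big)ds\Big|\to0.\tag{13}$$

*Proof.* Before $\tau_N$, the process lies in $X^\star$, and by compactness it is at distance $o(1)$ from $B\mathcal K_\delta$. So (2) applies to the states it visits.

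Put $D(t)=\sqrt N\,d(\mu^N(t))\,1_{\{t<\tau_N\}}$. For a suitable $T_0$, the bounds (2) and (9) give $\|D(t+T_0)\|_p\le\frac12\|D(t)\|_p+C_p$. Hence, for each $\ell$ and uniformly in $t$ and large $N$,

$$\|D(t)\|_p\le C_p,\qquad \Big\|1_{\{t<\tau_N\}}\sup_{[t,t+\ell]}\sqrt N\,d(\mu^N)\Big\|_p\le C_{p,\ell}.\tag{14}$$

Markov's inequality with $p=8$ and a union bound over unit intervals prove the first claim.

Next, take initial states in $X^\star$ with $x^N(0)\to x\in\mathcal K_\delta$ and $\sqrt Ny(\mu^N(0))\to y$. By (9), $x^N\to x$ on $[0,\ell]$, and $Y^N=\sqrt Ny(\mu^N)$ has bounded moments there. By (10), the drift of $Y^N$ is $A(x,Y^N)+o_P(1)$.

The martingale part of $Y^N$ has jumps of size $O(N^{-1/2})$. State transitions contribute a predictable covariation that converges to $t\Sigma(x)\Sigma(x)^\top$. Revisions contribute $O(\int d\,ds)\to0$. By the martingale central limit theorem [15, Theorem 7.1.4], the martingale converges to $(0,\Sigma(x)W)$. Since $A(x,\cdot)$ is Lipschitz, $Y^N$ converges in law to the solution of (4) from $y$.

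Let $I$ be the average over $[0,\ell]$ of the integrand in (13). By Lemma 3, the autocovariances of the limiting integrand are at most $C(1+|y|)^2e^{-\gamma|t-s|}$. With (3) and uniform integrability, this gives

$$\limsup_N\mathbb E|I|\le C(1+|y|)\ell^{-1/2}.$$

By passing to subsequences, for each $\varrho$ we get $\mathbb E|I|\le C(1+D(0))\ell^{-1/2}+o(1)$, uniformly over states that can occur before $\tau_N$ and have $D(0)\le\varrho$.

Now cut $[0,Tt_N]$ into blocks of length $\ell$, and apply the Markov property at each block that starts before $\tau_N$. We have $\rho_{uv}\le Cd$. By (14), blocks that start with $D>\varrho$ contribute at most $C_\ell/\varrho$ to (13). The incomplete last block is bounded by a maximum over all blocks, so it contributes at most $C_\ell t_N^{-1/2}$.

The upper limit of (13) is therefore at most $C\ell^{-1/2}+C_\ell/\varrho$. Let $\varrho\to\infty$ and then $\ell\to\infty$. ∎

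We turn to the theorem. By Lemma 3, $\sigma$ is bounded and locally Lipschitz on $\mathcal M^+_{\mathcal F}$. Clearly $\sum_vb_v=0$. Stationarity of $\xi$ in (4) gives

$$\Pi b(x)=\epsilon\int\nabla\Psi(x,\Lambda y)\,d\nu_x=0.$$

So $b$ is tangent to $\mathcal M_{\mathcal F}$. Since $b_v\ge-Cx_v$, statement 1 follows.

Choose $\delta$ such that $x(t)\in\mathcal K_{2\delta}$ on $[0,T]$. The martingale part of $x^N$ has variance $O(N^{-1/2})$ at time $T\sqrt N$. By Lemma 4, uniformly for $t\le T\wedge(\tau_N/\sqrt N)$,

$$x^N(\sqrt Nt)=x_0+\int_0^tb\big(x^N(\sqrt Ns)\big)ds+o_P(1).$$

Gronwall's inequality shows that $x^N(\sqrt N\cdot)$ is uniformly close to $x(\cdot)$ on this interval. Together with the first claim of Lemma 4, this implies $\tau_N>T\sqrt N$ with probability tending to one. Since $|z|\le N^{-1/4}$ before $\tau_N$, statement 2 follows.

For statement 3, choose $u$ with $\pi_u\ne\pi_v$. By Lemma 3, $x_u\sigma_{uv}(x)\ge c$ near $\bar x$, while the outflow from $v$ is $O(x_v)$.

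Finally, take $\bar x$ in the relative interior of a facet of $\mathcal M_{\mathcal F}$. Two coordinates that vanish at $\bar x$ vanish on the whole facet, so they are proportional on $\mathcal M_{\mathcal F}$. If there is no such pair, $\bar x$ has exactly one zero coordinate. ∎

### E. Proof of Proposition 1

By Lemmas 2 and 3, $\nu_x$ exists for small $\epsilon$. Constants below do not depend on $\epsilon$.

Stationarity of $\Psi(x,-J\xi)$ gives $\nu_x|\xi|^2\le C\nu_x|z|^2$, by the computation in Appendix B. Stationarity of $U(z)$ and Itô's formula give $\nu_x|z|^2\le C+C\epsilon\,\nu_x|y|^2$. So the second moments stay bounded as $\epsilon\to0$.

Any weak limit of $\nu_x$ is invariant for (4) with $\epsilon=0$. In that process $\xi$ is constant and $z$ is an Ornstein–Uhlenbeck process. Under the limit law, $z$ is therefore independent of $\xi$ and centered Gaussian, with diagonal covariance blocks $x_u(\operatorname{diag}\eta^u-\eta^u\eta^{u\top})$. In particular, $-JHz$ has the law of $G$.

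Let $\chi$ be smooth, with $\chi'\ge0$ compactly supported. Stationarity of $\chi(\bar\Psi(-J\xi))$ gives

$$\int\chi'\big(\bar\Psi(-J\xi)\big)\,\nabla\bar\Psi(-J\xi)^\top J\,\nabla\Psi(x,\Lambda y)\,d\nu_x=0.$$

The integrand grows at most linearly, so we may pass to the limit. Integrating out $z$ replaces the last gradient by $\nabla\bar\Psi(-J\xi)$. Positivity of $J$ then forces $\nabla\bar\Psi(-J\xi)=0$ almost surely. As $\bar\Psi$ is strongly convex, $-J\xi=\bar\lambda$.

Thus $\Lambda y$ converges in law to $\bar\lambda+G$. Uniform integrability gives the claim. ∎

### F. Proof of Theorem 2

Let $L_\pm$ be the forward generators on $\mathcal U$ whose rates from $u$ to $v$ are $\kappa_v[\pm(\pi_v-\pi_u)]_+$ under (PC), and $\kappa_v[\pm(\pi_v-\pi^\star)]_+$ under (EP).

Abbreviate $g(H\mu)$ by $g$. It has the sign of $-(\xi+Hz)$ and a comparable magnitude. All switching rates are $O(|g|)$, and the drift of $x$ is

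$$\epsilon\big([g]_+L_+x+[-g]_+L_-x\big)+O(|g|d).\tag{15}$$

Let $K=\{w:\sum_uw_u=0,\ \Pi w=0\}$. The key fact is that $L_+$ and $L_-$ both contract along $K$ towards the same point, in the same norm.

**Lemma 5.** The point $x^\circ$ is well defined and lies in $\mathcal M_{\mathcal F}$. There are a zero-sum vector $\omega$ with $\Pi\omega=1$, and an inner product on zero-sum vectors, such that

$$L_\pm x^\circ\in\mathbb R\omega,\qquad \langle w,\omega\rangle=0,\qquad \langle w,L_\pm w\rangle\le-c|w|^2\qquad\forall w\in K.$$

*Proof.* Consider (EP) first. Let $\zeta_\pm$ be the probability vectors proportional to $(\kappa_v[\pm(\pi_v-\pi^\star)]_+)_v$. On the simplex, $L_\pm x=c_\pm(\zeta_\pm-x)$ with $c_\pm>0$. The point (7) lies between $\zeta_+$ and $\zeta_-$, and satisfies $\Pi x^\circ=\pi^\star$. Take $\omega\propto\zeta_+-\zeta_-$ and any inner product that makes $\omega$ orthogonal to $K$.

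Now consider (PC). The generator $\theta L_++L_-$ is irreducible. Let $x$ be its stationary law, and put

$$\chi(p)=\sum_ux_u\big(\theta[p-\pi_u]_++[\pi_u-p]_+\big).$$

Stationarity reads $x_v\psi(\pi_v)=\kappa_v\chi(\pi_v)$. The measures $\chi''$ and $\psi''$ place masses $(1+\theta)x_v$ and $(1+\theta)\kappa_v$ at $\pi_v$. Hence $\chi''\psi=\chi\psi''$, and $(\chi/\psi)'$ is a constant multiple of $\psi^{-2}$.

The limits of $\chi/\psi$ at $-\infty$ and $+\infty$ are $\theta^{-1}/\sum_u\kappa_u$ and $\theta/\sum_u\kappa_u$. This shows that $x=x^\theta$ as in (6).

As $\theta\to0$ and $\theta\to\infty$, the load $\Pi x^\theta$ tends to $p_-=\min_u\pi_u$ and $p_+=\max_u\pi_u$, respectively. Choose $\theta$ with $\Pi x^\theta=\pi^\star$. Set $x^\circ=x^\theta$ and $\omega=L_+x^\circ/\Pi L_+x^\circ$. Note that $L_-x^\circ=-\theta L_+x^\circ$.

For zero-sum $w$ and $p\in[p_-,p_+)$, define

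$$G_w(p)=\sum_{\pi_u>p}w_u,\qquad j(p)=G_{L_+x^\circ}(p)=\sum_{\pi_u\le p<\pi_v}x_u^\circ\kappa_v(\pi_v-\pi_u)>0.$$

For $\pi_u=\pi_v$, put $\ell_{uv}(w)=w_u/\kappa_u-w_v/\kappa_v$. The inner product is

$$\langle w,w'\rangle=\int_{p_-}^{p_+}\frac{G_wG_{w'}}{j}\,dp+\sum_{\pi_u=\pi_v}\ell_{uv}(w)\,\ell_{uv}(w').$$

It is positive definite, because $G_w$ determines the sum of $w$ over each load level, and the $\ell_{uv}$ determine the rest.

Direct substitution gives $\ell_{uv}(L_\pm w)=-\psi_\pm(\pi_u)\ell_{uv}(w)$ for every vector $w$. Stationarity then implies $\ell_{uv}(x^\circ)=0$, and so $\ell_{uv}(\omega)=0$. For $w\in K$, the product $\langle w,\omega\rangle$ is thus a multiple of $\int G_w\,dp=\Pi w=0$.

Fix $w\in K$, and let

$$C_w(p)=\sum_uw_u[\pi_u-p]_+=\sum_uw_u[p-\pi_u]_+,\qquad n(p)=\sum_{\pi_v>p}\kappa_v.$$

Then $C_w'=-G_w$ and $C_w(p_\pm)=0$. Splitting $\pi_v-\pi_u$ at $p$ gives

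$$G_{L_+w}(p)=\sum_{\pi_u\le p<\pi_v}w_u\kappa_v(\pi_v-\pi_u)=-\psi_+(p)G_w(p)+n(p)C_w(p).$$

Integration by parts yields

$$\int\frac{G_wG_{L_+w}}{j}\,dp=-\int\frac{\psi_+G_w^2}{j}\,dp+\frac12\int C_w^2\,d\Big(\frac nj\Big).$$

Let $\bar\pi(p)$ be the $\kappa$-weighted mean of the loads above $p$. It is nondecreasing, and $j/n=\sum_{\pi_u\le p}x_u^\circ(\bar\pi(p)-\pi_u)$. So $j/n$ is nondecreasing, and the last integral is nonpositive. Therefore

$$\langle w,L_+w\rangle\le-\int\frac{\psi_+G_w^2}{j}\,dp-\sum_{\pi_u=\pi_v}\psi_+(\pi_u)\,\ell_{uv}(w)^2.$$

We have $\psi_+>0$ below $p_+$, and distinct policies do not tie at $p_+$. The right side is thus negative for $w\neq0$.

Reflecting the load axis exchanges $L_+$ and $L_-$, and replaces $j$ by $\theta j$. The same bound therefore holds for $L_-$, with $\psi_-$ in place of $\psi_+$.

Finally, suppose that $\Pi x^{\theta'}=\pi^\star$, and let $w=x^{\theta'}-x^\circ\in K$. Then

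$$0=\langle w,(\theta'L_++L_-)x^{\theta'}\rangle=\langle w,(\theta'L_++L_-)w\rangle.$$

So $w=0$. Since $L_+x^\circ\ne0$, also $\theta'=\theta$. ∎

*Step 1: stability for small $\epsilon$.* In this step constants do not depend on $\epsilon$. Under either protocol, (1) gives $\dot\xi=\epsilon ag$ with $0\le a\le C$.

If $g>0$ and $\xi\le0$, switches to the policy of maximal load give $a\ge c(\max_u\pi_u-\Pi x)^2\ge c$. The case $g<0$, $\xi\ge0$ is symmetric. In the remaining cases $\xi g>0$ or $g=0$, and then $|\xi|\le|Hz|$. In all cases,

$$\xi\dot\xi\le-c\epsilon\xi^2+C\epsilon|z|^2.$$

Also $\dot U\le-|z|^2+C\epsilon|z|d$. For small $\epsilon$, the function $\xi^2+U(z)$ therefore decays exponentially on all of $X$.

*Step 2: moments.* Put $\varepsilon(t)=e^{-\gamma t}d(\mu^N(0))+N^{-1/2}$. Iterating (2) and (9) gives the first bound below. The second follows because the drift of $x^N$ is $O(d)$:

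$$\|d(\mu^N(t))\|_p\le C_p\,\varepsilon(t),\qquad \|x^N(t)-x^N(n)\|_p\le C_p\,\varepsilon(n)\quad(n\le t\le n+1).\tag{16}$$

Summing the increments proves statement 2.

*Step 3: revisions never stop.* We claim that, from every initial state,

$$\mathbb E\int_0^1|g|\,dt\ge cN^{-1/2}.\tag{17}$$

Couple $\mu^N$ with a population $\tilde\mu^N$ that never revises. Let the two copies of each player move together until her first switch. Counting switches gives, for $t\le1$,

$$\mathbb E|H\mu^N(t)-H\tilde\mu^N(t)|\le C\,\mathbb E\int_0^1|g|\,ds.$$

The quantity $NH\tilde\mu^N(t)$ is a sum of $N$ independent bounded variables. For $t\in[\frac12,1]$, each has variance at least $c$, by irreducibility and Assumption 2. The centered sum $S$ thus satisfies

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge c\sqrt N.$$

For every constant $a$, we have $\mathbb E|S-a|\ge\frac12\mathbb E|S|$. Hence $\mathbb E|H\tilde\mu^N(t)-\pi^\star|\ge cN^{-1/2}$. Since $|H\mu^N-\pi^\star|\le C|g|$, integration over $[\frac12,1]$ proves (17).

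*Step 4: contraction.* Write $x=x^\circ+w+\xi\omega$ with $w\in K$, and let $V=\langle w,w\rangle$. By (15) and Lemma 5, the generator $\mathcal L_N$ of $\mu^N$ satisfies

$$\mathcal L_NV\le-2c|g|V+C|g|d\sqrt V+C|g|/N\le-c|g|V+C(d^3+d/N).$$

For $t\in[n,n+1]$, we have $V(t)\ge\frac12V(n)-C|x^N(t)-x^N(n)|^2$. Apply Dynkin's formula on this interval. Use (17) conditionally on the state at time $n$, and bound the error terms by (16). With $a_n=\mathbb EV(n)$, this gives

$$a_{n+1}\le(1-cN^{-1/2})\,a_n+C\big(e^{-3\gamma n}+N^{-3/2}\big).$$

We may take $c<\min(1,\gamma)$. Iteration then yields $a_n\le C(e^{-cn/\sqrt N}+1/N)$. Since $|\mu-Bx^\circ|^2\le C(V+d^2)$, statement 1 follows from (16).

Starting from a stationary distribution and letting $t\to\infty$ gives the upper bound in statement 3. The lower bound follows from (17) and $|g|\le C|\mu-Bx^\circ|$. ∎

### G. Proof of Theorem 3

By compactness, $\mathcal M$ is also exponentially attracting near $\mathcal K_{\delta'}$ for some $\delta'\in(0,\delta)$. We use Lemma 4 with $\delta'$ and $t_N=N^{3/2}$.

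Put $\lambda=\mathrm{pr}_E(g(H\mu)-g(\pi^\star))$. In $X^\star$, the drift of $x_v$ under (IM) is exactly

$$\epsilon x_v(F_v-x^\top F)=\epsilon x_v(\pi_v-\Pi x)^\top\lambda.$$

This vector is tangent to the curve of distributions proportional to $(x_ue^{t\lambda^\top\pi_u})_u$, along which $\Gamma$ is constant. So $D\Gamma$ annihilates it.

By Taylor's formula, before $\tau_N$ the process $\Gamma(x^N(N^{3/2}t))$ has jumps of size $O(1/N)$. Its drift and covariation rates are

$$\tfrac12\sum_{u,v}x_u\,\epsilon\sqrt N\rho_{uv}\,\partial^2_{uv}\Gamma+O(N^{-1/2}),\qquad \sum_{u,v}x_u\,\epsilon\sqrt N\rho_{uv}\,\partial_{uv}\Gamma\,\partial_{uv}\Gamma^\top+O(N^{-1/2}).$$

Lemma 4 lets us replace $\epsilon\sqrt N\rho_{uv}$ by $\sigma_{uv}$ in their time integrals. Moreover, $x^N-\Gamma(x^N)\to0$ uniformly before $\tau_N$.

By Lemma 3, $\sigma_{uv}$ is Lipschitz on $\mathcal K_{\delta'}$. It vanishes identically if $\pi_u=\pi_v$, and is bounded away from zero otherwise. The coefficients of (8) are thus Lipschitz on $\mathcal K_{\delta'}$. Extend them to bounded Lipschitz functions on the affine hull of $\mathcal M_{\mathcal F}$, and continue $\Gamma(x^N)$ after $\tau_N$ by the extended equation.

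The continued process has vanishing jumps. Its integrated drift and covariation differ from those prescribed by this well-posed equation by terms that vanish in probability. By [15, Theorem 7.4.1], it converges in law to the solution.

The pairs with $\pi_u\neq\pi_v$ form a connected graph, so the corresponding vectors $\mathbf 1_v-\mathbf 1_u$ span all zero-sum vectors. Since $\Gamma$ is the identity on $\mathcal M_{\mathcal F}^+$, the map $D\Gamma$ sends these onto the tangent space of $\mathcal M_{\mathcal F}$. Hence (8) is uniformly nondegenerate on $\mathcal K_{\delta'}$.

It follows that the diffusion reaches the boundary of the polytope $\mathcal K_\delta$ in finite time and crosses it immediately. Stopping at level $\delta$ is therefore continuous at almost every limit path. By the first claim of Lemma 4 and $\delta'<\delta$, on any fixed rescaled horizon $\tau_N$ precedes this stopping time with vanishing probability. The theorem follows. ∎

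## References

[1] L. Pedroso, A. Agazzi, W. P. M. H. Heemels, and M. Salazar, "Evolutionary dynamics in continuous-time finite-state mean field games – Part I: Equilibria," preprint, 2025.

[2] L. Pedroso, A. Agazzi, W. P. M. H. Heemels, and M. Salazar, "Evolutionary dynamics in continuous-time finite-state mean field games – Part II: Stability," arXiv:2511.03297, 2025.

[3] P. Grassi, "Approximation properties of evolutionary dynamics in continuous-time finite state space games," arXiv:2606.11193, 2026.

[4] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[5] T. L. Parsons and T. Rogers, "Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift: a constructive approach with examples from theoretical biology," arXiv:1510.07031, 2015.

[6] B. Nunn, M. Ortgiese, and T. Rogers, "Emergence of polymorphism in stochastic evolutionary games," arXiv:2607.14950, 2026.

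[7] K. Binmore and L. Samuelson, "Evolutionary drift and equilibrium selection," *Rev. Econ. Stud.*, vol. 66, 1999.

[8] P. Mertikopoulos and Y. Viossat, "Imitation dynamics with payoff shocks," arXiv:1412.7842, 2014.

[9] W. H. Sandholm, "Evolution and equilibrium under inexact information," *Games Econ. Behav.*, vol. 44, 2003.

[10] R. Z. Khasminskii, "On the principle of averaging the Itô's stochastic differential equations," *Kybernetika*, vol. 4, 1968.

[11] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, vol. 130, 2006.

[12] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a weak form of Harris' theorem with applications to stochastic delay equations," arXiv:0902.4495, 2009.

[13] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

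[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
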